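# Robust Decidability of Temporal Logic Control without a Bound on the Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that sample-and-hold control of Lipschitz nonlinear systems with linear temporal logic specifications is robustly decidable when the sampling period is fixed or bounded below, and asked whether this restriction can be removed. We show that it can. Given two disturbance levels and a positive labelling margin, our procedure either returns a finite-state sample-and-hold controller for the smaller level, or certifies that no causal controller with right-continuous inputs, sampled or not, meets the strengthened specification at the larger level. On compact domains with semialgebraic labels, the result covers computable, continuous, convex-valued differential inclusions and metric temporal logic. It also covers partial observation, with exact measurement of some coordinates (given a product initial set) and noisy measurement of other outputs (given a gap in the noise level). For Lipschitz differential equations with $m$ inputs, gap $\gamma$ and a fixed labelling margin, a period of order $\gamma$ suffices under full observation, and a period of order $\gamma^{m+2}$ under partial observation. Neither exponent can be improved in general.

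## I. Introduction

Finite abstractions reduce temporal logic control of a nonlinear system to a game on a finite graph. A winning strategy gives a correct controller. A lost game is harder to interpret, because the cause may be the specification, the state grid, or the sampling period.

Liu [1] ruled out the second cause. For disturbance levels $\delta_1<\delta_2$, his procedure either finds a controller for level $\delta_1$ or shows that a slightly stronger specification cannot be realized at level $\delta_2$. The negative answer concerns sample-and-hold strategies with a given period, or with periods above a given threshold [1, Theorems 2–4]. A faster controller might still succeed, and deciding the question over all periods was left open [1, Problem 2].

This paper solves that problem. We compute a period at which every causal controller with right-continuous inputs can be emulated for all time, at the price of part of the robustness margin. The resulting decision procedure (Theorem 4) also extends [1] in three other directions:

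- The dynamics may be a continuous convex-valued differential inclusion. No Lipschitz condition is needed.
- The controller may see only some of the coordinates, together with noisy nonlinear outputs.
- The specification may contain real-time constraints, including punctual ones.

For Lipschitz differential equations we determine the worst-case order of the required period in the gap $\gamma=\delta_2-\delta_1$. It is $\gamma$ under full observation and $\gamma^{m+2}$ under partial observation, where $m$ is the number of inputs.

### A. Related work

Robust completeness was introduced for discrete-time systems in [3]. It was carried over to sampled-data systems in [1], whose later version [2] also treats completeness under a controllability hypothesis. Subsequent results concern discrete-time stochastic systems [4] and proof systems for robust reachability [5]. Output-feedback synthesis on abstractions of discrete-time or already sampled plants is developed in [6], [7]. We know of no earlier solution to [1, Problem 2]. Our grid abstraction adapts that of [1], with set-valued observations as in [7]. The main new step is the passage from an arbitrary controller to a computable period.

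In that step the controller runs a simulated copy of the plant, an idea taken from Krasovskii and Subbotin's control with a guide [8]. Matching the time spent on each input value is familiar from chattering and sum-up rounding [9]. Under partial observation, however, the controller lacks the information needed to simulate the plant. We deal with this by applying an input first and then replaying the measured velocity to the simulated controller.

For full observation we use the Carathéodory argument behind Sandberg's finite-horizon error bound for the Euler scheme [10]. We make it causal in the disturbance and uniform in time.

Robust discretization of real-time formulas goes back to Fainekos and Pappas [11]. Without a margin, even satisfiability of dense-time formulas with punctual constraints is undecidable [12].

## II. Problem formulation

We write $|\cdot|$ for the maximum norm and $\mathbb B$ for its closed unit ball.

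### A. Perturbed control system

For $\delta,\nu\ge0$, the system $\mathcal S_{\delta,\nu}$ is

$$
x'\in F(x,u)+\delta\mathbb B,\qquad x(0)\in X_0,\qquad o=(Px,\zeta),\quad |\zeta-h(x)|\le\nu. \tag{1}
$$

Here $x\in\mathbb R^n$ and $u\in U\subset\mathbb R^m$. The observation $o$ has an *exact part* $Px=(x_1,\dots,x_p)$, with $0\le p\le n$, and a *noisy part* $\zeta\in\mathbb R^l$, with $l\ge0$. An *observation signal* has a continuous exact part and a locally bounded, right-continuous noisy part.

A *controller* is a map $\sigma$ from observation signals to right-continuous $U$-valued signals such that $\sigma(o)(t)$ depends only on $o|_{[0,t]}$. It need not be computable. A *$\sigma$-controlled trajectory* is a locally absolutely continuous $x:[0,\infty)\to\mathbb R^n$ that satisfies (1) for some observation signal $o$ with $u=\sigma(o)$. The inclusion is required almost everywhere.

A *sample-and-hold strategy with period $\tau$* is a controller whose input on each *slot* $[k\tau,(k+1)\tau)$ is a constant determined by $o(0),o(\tau),\dots,o(k\tau)$. Other examples of controllers are continuous feedback laws and event-triggered schemes whose events do not accumulate.

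### B. Specifications and labelling function

Let $\Pi$ be a finite set of propositions and $L:\mathbb R^n\to2^\Pi$ a labelling function. As in [1], its $\varepsilon$-strengthening is

$$L_\varepsilon(x)=\bigcap_{|y-x|\le\varepsilon}L(y).$$

Specifications are metric temporal logic (MTL) formulas in negation normal form, defined in the Appendix. They include the formulas of [1]. A controller *realizes* $(\varphi,L)$ for a system if all its controlled trajectories satisfy $(\varphi,L)$.

Following [1, Remark 3], the state constraint $X$ is part of the specification. Thus $\varphi$ always has a conjunct $\Box\pi_X$, where $\pi_X$ holds exactly on $X$. This proposition is strengthened along with the others.

**Proposition 1.** Let $r,s\ge0$, and let $x,y$ be signals with $|x(t)-y(t)|\le r$ for all $t$. If $y\models(\varphi,L_{s+r})$, then $x\models(\varphi,L_s)$.

*Proof.* The triangle inequality gives $L_{s+r}(y(t))\subset L_s(x(t))$. Every connective is monotone, so the claim follows by induction on $\varphi$. ∎

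### C. Robust decidability

Call $\mu>0$ *$\rho$-fine* if $|x-y|\le\mu$ and $|u-v|\le\mu$ imply

$$F(x,u)\subset F(y,v)+\rho\mathbb B,\qquad |h(x)-h(y)|\le\rho .$$

We say that the data are *$K$-Lipschitz* if $\rho/K$ is $\rho$-fine for every $\rho>0$.

**Assumption 1.**

1. Each $F(x,u)$ is a nonempty compact convex subset of $M\mathbb B$, with $M$ known.
2. For rational $\rho>0$ one can compute a rational $\rho$-fine number. At algebraic $(x,u)$ one can compute a rational polytope within Hausdorff distance $\rho$ of $F(x,u)$, and a rational vector within $\rho$ of $h(x)$.
3. The sets $X,U,X_0$ are nonempty and compact. These sets and the sets $\{x:\pi\in L(x)\}$ are given as semialgebraic sets over $\mathbb Q$.
4. $X_0$ is the product of a subset of $\mathbb R^p$ and a subset of $\mathbb R^{n-p}$.

The *full-state Lipschitz case* is $p=n$, $l=0$ and $F=\{f\}$, with $K$-Lipschitz data and $K$ known. Item 4 is then vacuous. This is the setting of [1], with its computability requirements made explicit. A locally Lipschitz $f$ becomes bounded and globally Lipschitz after composition with the projection onto a box containing $X+\mathbb B$. This changes the dynamics only after $\Box\pi_X$ has been violated.

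Fix rational numbers $\delta_2>\delta_1\ge0$, $\nu_2>\nu_1\ge0$ and $\varepsilon>0$, and take $M$ and $K$ rational. Put

$$\mathcal S_i=\mathcal S_{\delta_i,\nu_i},\qquad \gamma=\min\{\delta_2-\delta_1,\ \nu_2-\nu_1\},\qquad V=M+\delta_2 .$$

If $l=0$, the $\nu_i$ are omitted and $\gamma=\delta_2-\delta_1$. Note that $\gamma\le V$, and that $V$ bounds the speed of every trajectory of $\mathcal S_2$.

**Problem 1.** Return a true statement among the following two.

- **(a)** A sample-and-hold strategy, to be constructed, realizes $(\varphi,L)$ for $\mathcal S_1$.
- **(b)** No controller realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_2$.

## III. Transition systems and finite abstractions

### A. Transition systems

A transition system with observations consists of states $Q\subset\mathbb R^n$, initial states $Q_0$, actions $A$, nonempty successor sets $\mathrm{Post}(q,a)$, and nonempty observation sets $H(q)$.

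A strategy maps $o_0,\dots,o_k$ to an action $a_k$. Its executions satisfy $q_0\in Q_0$, $o_k\in H(q_k)$ and $q_{k+1}\in\mathrm{Post}(q_k,a_k)$. Given $\tau$, the *step signal* of an execution equals $q_k$ on $[k\tau,(k+1)\tau)$. The strategy realizes a specification if all these step signals satisfy it.

**Proposition 2.** For a finite transition system with given labels and rational $\tau$, realizability of an MTL formula is decidable. If the formula is realizable, a finite-state strategy can be computed.

The proof is in the Appendix.

### B. Abstraction

Fix a rational $(\gamma/16)$-fine number $\mu\le\varepsilon/4$. For $K$-Lipschitz data take $\mu=\min\{\varepsilon/4,\gamma/(16K)\}$.

Choose a finite set $A\subset U$ such that every $u\in U$ is at distance less than $\mu$ from $A$. Taking one algebraic point of $U$ from each grid cell that meets $U$, we can arrange that

$$J:=|A|\le(1+\operatorname{diam}U/\mu)^m. \tag{2}$$

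Let $\tau>0$ be rational with $2V\tau\le\mu$, and put $\eta=\gamma\tau/32$. Let $Q=\eta\mathbb Z^n$, let $[x]$ denote coordinatewise rounding to $Q$, and let $Q_0=\{[x]:x\in X_0\}$. Compute approximations $\hat F(q,a)$ and $\hat h(q)$ with accuracy $\gamma/16$. The abstraction $\mathcal T$ is defined by

$$
q'\in\mathrm{Post}(q,a)\iff \frac{q'-q}{\tau}\in\hat F(q,a)+\Big(\delta_1+\frac\gamma4\Big)\mathbb B, \tag{3}
$$

$$
H(q)=\{Pq\}\times\Big\{\zeta\in\tfrac\gamma8\mathbb Z^l:\ |\zeta-\hat h(q)|\le\nu_1+\tfrac\gamma4\Big\}. \tag{4}
$$

An execution that visits $Q\setminus X$ violates $\Box\pi_X$. We may therefore merge these states into one absorbing state, with an empty label and a dummy observation, without changing realizability. The result is finite. Its initial states and its labels $L_{\varepsilon/4}(q)$ are computable by real quantifier elimination, so Proposition 2 applies.

**Proposition 3 (Soundness).** A finite-state strategy that realizes $(\varphi,L_{\varepsilon/4})$ for $\mathcal T$ yields a finite-state sample-and-hold strategy with period $\tau$ that realizes $(\varphi,L)$ for $\mathcal S_1$.

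*Proof.* Round the two parts of each sample to $\eta\mathbb Z^p$ and $\frac\gamma8\mathbb Z^l$, and apply the action $a_k$ of the given strategy. Let $x$ be a resulting trajectory and $q_k=[x(k\tau)]$.

On slot $k$ we have $|x(t)-q_k|\le\eta+V\tau\le\mu$. Hence $x'$ lies in the closed convex set $\hat F(q_k,a_k)+(\delta_1+\gamma/8)\mathbb B$, and so does its mean over the slot. Since $2\eta/\tau=\gamma/16$, we get $q_{k+1}\in\mathrm{Post}(q_k,a_k)$.

The rounded exact sample is $Pq_k$. The rounded noisy sample is within $\nu_1+3\gamma/16$ of $\hat h(q_k)$. Thus we have an execution of $\mathcal T$, and its step signal satisfies $(\varphi,L_{\varepsilon/4})$. As $\mu\le\varepsilon/4$, Proposition 1 gives $x\models(\varphi,L)$. ∎

## IV. Robustly complete abstraction and robust decidability

Put $\delta_*=\delta_1+\gamma/2$, $\nu_*=\nu_1+\gamma/2$ and $\mathcal S_*=\mathcal S_{\delta_*,\nu_*}$.

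We say that $\hat\sigma$ *emulates* $\sigma$ if, for every $\hat\sigma$-controlled trajectory $x$ of $\mathcal S_*$, there is a $\sigma$-controlled trajectory $y$ of $\mathcal S_2$ with

$$|x(t)-y(t)|\le\varepsilon/2\quad\text{for all }t\ge0.$$

We call $y$ the *guide* and denote its input by $v$. The emulating strategies below are used only to prove completeness, so they need not be computable.

### A. Emulation at a fixed period

We first show how to continue the guide when $\sigma$ may switch arbitrarily fast.

Fix $\sigma$, times $s<t_1$, and an observation signal on $[0,s]$. An *account* is a triple $(a,w,c)$ of an input $a\in A$, a velocity $w\in\mathbb R^n$ and a credit $c\ge0$. Suppose finitely many accounts $(a_i,w_i,c_i)$ are given.

Take $s'\in[s,t_1]$ and a measurable choice of account $i(t)$ for $t\in[s,s')$. Continue the observation to $[0,s']$ by holding its noisy part constant and giving its exact part the derivative $Pw_{i(t)}$. Let $v$ be the response of $\sigma$. We call this a *run* if

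- $|v(t)-a_{i(t)}|<\mu$ for all $t\in[s,s')$, and
- each account $i$ is used for total time at most $c_i$.

An account is *exhausted* if all its credit has been used.

**Lemma 1.** There is a run for which either $s'=t_1$, or every account with $|v(s')-a_i|<\mu$ is exhausted.

*Proof.* Order the runs by extension. The empty run, with $s'=s$, exists. The union of a chain of runs is a run: it is measurable because the chain has a countable cofinal subset, and causality leaves earlier values of $v$ unchanged. By Zorn's lemma there is a maximal run.

Suppose that it has $s'<t_1$ and that an unexhausted account satisfies $|v(s')-a_i|<\mu$. Continue the observation with derivative $Pw_i$. By causality, $v(s')$ is unchanged. By right-continuity, $|v(t)-a_i|<\mu$ for a further positive time. This extends the run, a contradiction. ∎

Runs depend on the velocities only through the vectors $Pw_i$. We fix one run as in Lemma 1 for each value of these data. A strategy can then use the lemma without knowing the hidden coordinates.

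**Theorem 1 (Emulation).** Let Assumption 1 hold, and put

$$N=\lceil 9JV/\gamma\rceil,\qquad \tau_1=\frac{\mu}{2VN}. \tag{5}$$

For every $\tau\in(0,\tau_1]$, every controller is emulated by a sample-and-hold strategy with period $\tau$.

*Proof.* Let $T=N\tau$ and $c=T/(N-J)$. Divide time into blocks of $N$ slots, and set $y(0)=x(0)$.

*Construction.* Consider a block $[t_0,t_0+T)$, with the guide defined up to $t_0$. Put

$$b=\frac{x(t_0)-y(t_0)}{T},\qquad \bar w_i=\frac{x(t_0+i\tau)-x(t_0+(i-1)\tau)}{\tau}\quad(1\le i\le N).$$

The strategy knows $Pb$ at time $t_0$, and it knows $P\bar w_i$ at the end of slot $i$. Throughout the block, the observation shown to $\sigma$ is $(Py,\zeta(t_0))$, where $\zeta(t_0)$ is the actual noisy sample.

The strategy keeps a simulated time $s$. It starts the block with $s=t_0$ and no accounts, and repeats the following steps.

1. Apply Lemma 1 with $t_1=t_0+T$. Extend the guide by $y'=w_{i(t)}$, deduct the time used from the credits, and advance $s$ to the end of the run.
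2. If $s=t_0+T$, apply arbitrary inputs in the remaining slots and end the block.
3. Otherwise choose $a\in A$ with $|v(s)-a|<\mu$. Apply $a$ to the plant in the next unused slot, say slot $i$. At the end of that slot, open the account $(a,\bar w_i+b,c)$.

Only $Py$ is needed to carry out these steps, and each input depends only on samples already taken.

*The slots suffice.* An account for $a$ is opened only when all earlier accounts for $a$ are exhausted. When the $i$-th account is requested, at most $J-1$ of the earlier ones are therefore unexhausted. Hence

$$(i-J)c\le s-t_0<T=(N-J)c,$$

so $i<N$. The simulated block is thus completed within the actual one.

*The error does not accumulate.* Let $\theta_i\in[0,c]$ be the time charged to the account of slot $i$, with $\theta_i=0$ if that slot has no account. Then $\sum_i\theta_i=T=N\tau$, and

$$y(t_0+T)=x(t_0)+\sum_i\theta_i\bar w_i,\qquad x(t_0+T)=x(t_0)+\sum_i\tau\bar w_i .$$

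The numbers $\theta_i-\tau$ sum to zero and are at most $c-\tau$. Therefore

$$\frac{|x(t_0+T)-y(t_0+T)|}{T}\le\frac{2VN(c-\tau)}{T}=\frac{2VJ}{N-J}\le\frac\gamma4,$$

where we used $N-J\ge8JV/\gamma$. Since $b=0$ in the first block, $|b|\le\gamma/4$ in every block.

*The guide is a trajectory.* We have $|x'|\le V-\gamma/2$, and hence $|y'|\le V$. For any two times $s,t$ in the block,

$$|y(s)-x(t)|\le VT+\gamma T/4+(V-\gamma/2)T\le2VT\le\mu. \tag{6}$$

Suppose that time $s$ is charged to slot $i$, in which the input $a$ was applied. Then $|v(s)-a|<\mu$. By (6) and the choice of $\mu$, for almost every $t$ in that slot,

$$x'(t)\in F(y(s),v(s))+(\delta_*+\gamma/16)\mathbb B .$$

This set is closed and convex, so it contains $\bar w_i$. Adding $b$ gives $y'(s)\in F(y(s),v(s))+\delta_2\mathbb B$ for almost every $s$.

Also $|\zeta(t_0)-h(y(s))|\le\nu_*+\gamma/16\le\nu_2$. Thus $y$ is a $\sigma$-controlled trajectory of $\mathcal S_2$, and (6) gives the required distance. ∎

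In the setting of [1], a much longer period suffices.

**Theorem 2 (Emulation with full state).** In the full-state Lipschitz case, Theorem 1 holds with $\tau_1$ replaced by

$$\tau_2=\frac{\min\{\varepsilon,\gamma/K\}}{32nV}. \tag{7}$$

*Proof.* Let $C(x)$ be the convex hull of $f(x,A)$. We first note that for $r,g\in C(x)$ there are $u\in A$ and $r'\in C(x)$ with

$$nr+g=f(x,u)+nr'. \tag{8}$$

Indeed, by Carathéodory's theorem $(nr+g)/(n+1)$ is a convex combination of $n+1$ points of $f(x,A)$. One of them has weight at least $1/(n+1)$, and we take it as $f(x,u)$.

Fix $\bar u\in A$, and write $x_k=x(k\tau)$ and $y_k=y(k\tau)$. The strategy maintains $r_k\in C(x_k)$ and $b_k\in\mathbb R^n$ such that

$$y_k-x_k=n\tau\big(r_k-f(x_k,\bar u)\big)-\tau b_k,\qquad |b_k|\le\delta_*+(2n+1)KV\tau. \tag{9}$$

Initially $y_0=x_0$, $r_0=f(x_0,\bar u)$ and $b_0=0$.

At time $k\tau$, apply Lemma 1 on the coming slot with the accounts $(a,f(x_k,a)+b_k,\tau)$, $a\in A$. No account can be exhausted before the slot ends, so the run covers the slot. Extending the guide with these velocities gives

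$$y_{k+1}=y_k+\tau g_k+\tau b_k\quad\text{with } g_k\in C(x_k).$$

By (8), write $nr_k+g_k=f(x_k,u_k)+nr_k'$, and apply $u_k$ to the plant. Then

$$x_{k+1}=x_k+\tau f(x_k,u_k)+\tau d_k,\qquad |d_k|\le\delta_*+KV\tau .$$

Subtracting and using (9),

$$y_{k+1}-x_{k+1}=n\tau\big(r_k'-f(x_k,\bar u)\big)-\tau d_k .$$

Obtain $r_{k+1}$ by evaluating at $x_{k+1}$ the convex combination that defines $r_k'$. Put

$$b_{k+1}=d_k+n(r_{k+1}-r_k')-n\big(f(x_{k+1},\bar u)-f(x_k,\bar u)\big).$$

Both differences have norm at most $KV\tau$. Hence (9) holds at step $k+1$.

By (7) and (9), $|b_k|\le\delta_2$. So $|y'|\le V$ and $|y_k-x_k|\le(2nM+\delta_2)\tau\le2nV\tau$. On slot $k$ it follows that

$$|y(t)-x_k|\le(2n+1)V\tau,\qquad |y(t)-x(t)|\le(2n+2)V\tau\le\varepsilon/2 .$$

Finally, $v(t)$ is within $\mu$ of the input of the account in use. Therefore

$$|y'-f(y,v)|\le|b_k|+(2n+1)KV\tau+K\mu\le\delta_*+\tfrac{3}{16}\gamma+\tfrac1{16}\gamma\le\delta_2 .$$

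Thus $y$ is a $\sigma$-controlled trajectory of $\mathcal S_2$. ∎

### B. Robustly complete abstraction

Let $\tau^*=\tau_2$ in the full-state Lipschitz case, and $\tau^*=\tau_1$ otherwise. In both cases $2V\tau^*\le\mu$, so $\mathcal T$ is defined for every rational $\tau\in(0,\tau^*]$.

**Theorem 3 (Robust completeness).** Let Assumption 1 hold, and let $\tau\in(0,\tau^*]$ be rational. If some controller realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_2$, then $(\varphi,L_{\varepsilon/4})$ is realizable for $\mathcal T$.

*Proof.* By Theorem 1 or 2 and Proposition 1, a sample-and-hold strategy $\hat\sigma$ with period $\tau$ realizes $(\varphi,L_{\varepsilon/2})$ for $\mathcal S_*$.

For each $q\in Q_0$ choose $z(q)\in X_0$ with $[z(q)]=q$. Since $X_0$ is a product, we can do this so that $Pz(q)$ depends only on $Pq$.

Along an execution of $\mathcal T$, put $z_0=z(q_0)$ and $z_k=q_k$ for $k\ge1$. The observation $(Pq_k,\zeta_k)$ determines $(Pz_k,\zeta_k)$. Our strategy for $\mathcal T$ passes the latter to $\hat\sigma$ as its $k$-th sample and receives an input $u_k$. It then plays some $a_k\in A$ with $|a_k-u_k|<\mu$.

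Take any execution of this strategy, and let $y$ be the piecewise linear function with $y(k\tau)=z_k$. By (3) and $|z_k-q_k|\le\eta$, on slot $k$ we have

$$y'\in\hat F(q_k,a_k)+(\delta_1+9\gamma/32)\mathbb B .$$

In particular $|y'|\le V$, so $|y(t)-q_k|\le\eta+V\tau\le\mu$. Consequently

$$y'\in F(y,u_k)+(\delta_1+13\gamma/32)\mathbb B\subset F(y,u_k)+\delta_*\mathbb B .$$

By (4), $|\zeta_k-h(z_k)|\le\nu_1+3\gamma/8\le\nu_*$. Holding this measurement error constant on slot $k$ gives a valid observation signal for $y$.

Thus $y$ is a $\hat\sigma$-controlled trajectory of $\mathcal S_*$, and it satisfies $(\varphi,L_{\varepsilon/2})$. By Proposition 1, the step signal satisfies $(\varphi,L_{\varepsilon/4})$. ∎

### C. Robust decidability

**Theorem 4 (Robust decidability).** There is an algorithm that takes data satisfying Assumption 1, an MTL specification $(\varphi,L)$, the parameters of Section II-C and any rational $\tau\in(0,\tau^*]$, and does one of the following.

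- **(a)** It returns a finite-state sample-and-hold strategy with period $\tau$ that realizes $(\varphi,L)$ for $\mathcal S_1$.
- **(b)** It correctly reports that no controller realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_2$. In particular, no sample-and-hold strategy of any period does so.

The number $\tau^*$ is computable and does not depend on $(\varphi,L)$.

*Proof.* Construct $\mathcal T$, and use Proposition 2 to decide whether $(\varphi,L_{\varepsilon/4})$ is realizable for it. If it is, Proposition 3 gives (a). If it is not, Theorem 3 gives (b). ∎

The full-state Lipschitz case answers [1, Problem 2], with the period (7). For $K$-Lipschitz data in general, (2) and (5) give

$$\tau_1\ge\frac{\mu\gamma}{20V^2(1+\operatorname{diam}U/\mu)^m},\qquad \mu=\min\Big\{\frac\varepsilon4,\frac{\gamma}{16K}\Big\}. \tag{10}$$

With $\varepsilon,K,U$ fixed and $V$ bounded, the right-hand side is at least a constant times $\gamma^{m+2}$ as $\gamma\to0$.

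**Remark 1.** Under Assumption 1, the gap $\nu_2>\nu_1$ cannot be dropped. Take $x'=u$ with $U=[-1,1]$, $X_0=\{0\}$, $X=[-2,2]$ and $\varphi=\Box\pi_X$. Let $\delta_1=1/4$, $\delta_2=1/2$, $\varepsilon=1$, $p=0$ and $\nu_1=\nu_2=0$.

Let $h(x)=\alpha x$, where $\alpha=2^{-k}$ if a given Turing machine halts at step $k$, and $\alpha=0$ if it never halts. These data satisfy Assumption 1. If $\alpha>0$, fast sampled sign feedback shows that (b) is false. If $\alpha=0$, the constant disturbances $\pm1/4$ produce diverging trajectories with the same input, so (a) is false. A procedure for this case would therefore decide the halting problem.

## V. Examples

The two examples show that the orders in (7) and (10) are optimal in the worst case. In each, a fast sample-and-hold strategy makes (b) false, while (a) is false for every period above the stated bound.

Let $\operatorname{sat}$ denote projection onto $[-1,1]$. Let $\kappa$ be the continuous odd function that equals $0$ on $[0,3]$, equals $-6$ on $[4,\infty)$, and is affine on $[3,4]$.

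### A. Full observation

**Proposition 4.** For $\gamma,\varepsilon\in(0,1/2]$ there is a full-state Lipschitz instance with $n=2$, $m=1$, $M=K=7$, $\delta_1=0$ and $\delta_2=\gamma$ such that:

1. some sample-and-hold strategy realizes $(\Box\pi_X,L_\varepsilon)$ for $\mathcal S_2$;
2. none with period $\tau>\min\{4\varepsilon,8\gamma\}$ realizes $(\Box\pi_X,L)$ for $\mathcal S_1$.

*Proof.* Take $U=\{-1,1\}$, $X_0=\{0\}$, $X=[-2\varepsilon,2\varepsilon]\times[-5,2]$ and

$$x_1'=u,\qquad x_2'=|\operatorname{sat}x_1|-2\gamma+\kappa(x_2).$$

With period $\theta\le\min\{\gamma,\varepsilon\}/2$, apply $u=-1$ when the sample of $x_1$ is nonnegative, and $u=1$ otherwise. In $\mathcal S_2$ this keeps $|x_1|\le2\theta$, and hence $x_2\in[-4,0]$. This proves the first claim.

In $\mathcal S_1$, the coordinate $x_1$ moves at unit speed through a distance $\tau$ in each slot. Staying in $X$ therefore forces $\tau\le4\varepsilon$. The mean of $|x_1|$ over a slot is at least $\tau/4$, and $\kappa(x_2)\ge0$ on $X$. So $x_2$ eventually exceeds $2$ unless $\tau\le8\gamma$. ∎

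### B. Partial observation

In the next example a hidden bit must be detected during an event of length about $\gamma$. Detection requires trying about $\gamma^{-m}$ inputs, and only a fraction of about $\gamma$ of the time may be spent on trying them.

**Proposition 5.** For $m\ge1$ and $\gamma\in(0,1/40]$ there is an instance with $F=\{f\}$, $n=m+5$, $p=1$, $l=0$, $M=K=10$, $\varepsilon=1$, $\delta_1=1$ and $\delta_2=1+\gamma$ such that:

1. some sample-and-hold strategy realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_2$;
2. none with period $\tau\ge(20\gamma)^{m+2}$ realizes $(\varphi,L)$ for $\mathcal S_1$.

The formula is untimed, and $X,X_0,U,\varphi,L$ do not depend on $\gamma$.

*Proof.* Let $U=[0,1]^m\cup\{a_+,a_-\}$, where $a_\pm=\pm(3,\dots,3)$. Inputs in the cube are called *probes*. Put $(\chi,\lambda)=(1,0)$ on the cube and $(\chi,\lambda)=(0,\pm1)$ at $a_\pm$.

The state is $(w,z,e,b,s,\xi)$ with $\xi\in\mathbb R^m$, and only $w$ is observed. Let $\bar\xi$ be the projection of $\xi$ onto $[0,1]^m$. Put $r=10\gamma$ and

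$$g=\max\big\{0,\ r-\max\{|u-\bar\xi|,\,|s-1|\}\big\}.$$

The nominal dynamics are

$$
\begin{aligned}
w'&=(1+g)\operatorname{sat}b+\kappa(w), & z'&=\chi(u)-1-3\gamma+\kappa(z),\\
e'&=4\lambda(u)+\kappa(e), & b'&=4\operatorname{sat}b+\kappa(b),\\
s'&=\kappa(s), & \xi_i'&=\kappa(\xi_i).
\end{aligned}
$$

Initially $w=z=e=s=0$, $b\in\{-2,2\}$ and $\xi\in[0,1]^m$. Take $X=[-5,5]^n$ and

$$\varphi=\Box\pi_X\ \wedge\ \Box(z\le2)\ \wedge\ \big(\Box(s\le3)\vee\Diamond\Box(eb>0)\big).$$

Under disturbances of size at most $2$, all coordinates stay in $[-4,4]$. Moreover $|b|\ge2$ at all times, so $b$ has a constant sign $\beta$.

*A fast strategy succeeds.* Take a finite $r/4$-net $G$ of the cube. Use cycles of $\lceil|G|/\gamma\rceil$ slots of length $\theta$. In each cycle, first apply each point of $G$ once. In the remaining slots apply $a_+$ or $a_-$, according to the current guess of $\beta$. Choose $\theta$ so small that a cycle lasts at most $r/32$ and $\kappa(w)$ varies by at most $\gamma$ in a slot.

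After each slot, compute $D=(w_{k+1}-w_k)/\theta-\kappa(w_k)$ from the samples. If $\bar g\ge0$ is the mean of $g$ over the slot, then

$$\beta D\ge\bar g-2\gamma .$$

Set the guess to $\operatorname{sign}D$ whenever $|D|>2\gamma$. Every such update is correct.

For $z\ge0$ we have $z'\le\chi-2\gamma$. Probes take at most a fraction $\gamma$ of each cycle, so $z\le1$ at all times. If also $s\le2$ at all times, then $(\varphi,L_1)$ holds.

Otherwise $s(t_*)=1$ for some $t_*$, and $|s-1|\le r/2$ on $[t_*,t_*+r/4]$. This interval contains a full cycle. During that cycle $\bar\xi$ moves by at most $r/4$, since $|\xi'|\le8$. So in one of its slots $g\ge r/2=5\gamma$ throughout, and $\beta D\ge3\gamma$. The guess is correct from then on.

After that, while $\beta e\le3$, we have $\beta e'\ge-2$ during probes and $\beta e'\ge2$ otherwise. Hence $\beta e$ reaches $3$ and afterwards stays above $2$. Again $(\varphi,L_1)$ holds.

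*Slow strategies fail.* Suppose that a strategy with period $\tau\ge(20\gamma)^{m+2}$ realizes $(\varphi,L)$ for $\mathcal S_1$. Let $u$ be its response to the observation $w\equiv0$.

Apply the disturbance $-\beta$ to $w$, the disturbance $1$ to $z$, and no other disturbance. Then $s\equiv0$, $g\equiv0$ and $w\equiv0$, so the input is $u$. Since $z\le2$ must hold,

$$\int_0^t\chi(u)\le2+3\gamma t\qquad(t\ge0).$$

Consider the disjoint windows $W_j=(t_j-r,t_j+r)$, where $t_j=1+2rj$ and $j\ge0$. At most $(2+3\gamma(1+2rk+\tau))/\tau$ probing slots meet the first $k$ windows. Each slot meets at most $\tau/(2r)+2$ windows.

As $k\to\infty$, the average number of probing slots per window therefore has upper limit at most $3\gamma+12\gamma r/\tau$. Some window $W_j$ meets at most $1+12\gamma r/\tau$ probing slots. The balls of radius $r$ around the corresponding probes have total volume at most

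$$\Big(1+\frac{120\gamma^2}{\tau}\Big)(20\gamma)^m\le\frac12+\frac3{10}<1 .$$

Choose $\xi(0)\in[0,1]^m$ outside these balls. Keep the previous disturbances, and also apply the disturbance $1$ to $s$ from time $t_j-1$ on.

Then $|s-1|<r$ exactly on $W_j$, and $s$ later exceeds $3$. We still have $g\equiv0$ and $w\equiv0$, for both values of $\beta$. These two trajectories have the same input $u$, and hence the same component $e$. They cannot both satisfy $\Diamond\Box(eb>0)$, a contradiction. ∎

## VI. Conclusions

Under Assumption 1, with positive margins in the disturbance, noise and labelling, one finite game robustly decides realizability against all causal controllers with right-continuous inputs. This removes the restriction on the sampling period in [1].

For Lipschitz differential equations, the worst-case period has order $\gamma$ when the state is measured and order $\gamma^{m+2}$ when coordinates are hidden. We have not determined the best dependence on $n$ in (7), nor whether the labelling margin can be removed for untimed formulas.

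## References

[1] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

[2] J. Liu, "Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability," *Proc. FORMATS*, 2021.

[3] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *Proc. HSCC*, 2017.

[4] Y. Meng and J. Liu, "Robustly complete finite-state abstractions for control synthesis of stochastic systems," arXiv:2303.05566, 2023.

[5] N. Abou El Wafa and A. Platzer, "Complete robust hybrid systems reachability," arXiv:2602.22853, 2026.

[6] R. Majumdar, N. Ozay, and A.-K. Schmuck, "On abstraction-based controller design with output feedback," arXiv:2002.02687, 2020.

[7] A.-K. Schmuck and M. Zareian, "Abstraction-based output-feedback control with state-based specifications," arXiv:2104.10974, 2021.

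[8] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[9] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[10] M. Sandberg, "Convergence of the forward Euler method for nonconvex differential inclusions," *SIAM J. Numer. Anal.*, vol. 47, pp. 308–320, 2008. See also arXiv:0901.4811.

[11] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoret. Comput. Sci.*, vol. 410, 2009.

[12] R. Alur, T. Feder, and T. A. Henzinger, "The benefits of relaxing punctuality," *J. ACM*, vol. 43, 1996.

[13] J. R. Büchi, "On a decision method in restricted second order arithmetic," in *Logic, Methodology and Philosophy of Science*. Stanford Univ. Press, 1962.

[14] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.*, vol. 138, 1969.

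## Appendix

### A. Metric temporal logic

Formulas are built from **true**, **false** and the propositions in $\Pi$, using $\wedge$, $\vee$, $\mathcal U_I$ and $\mathcal R_I$. Here $I\subset[0,\infty)$ is a nonempty interval, possibly a single point, with rational or infinite endpoints. As in [1], a negated proposition is treated as a new proposition.

For a signal $x$ and a labelling function $L$, the proposition $\pi$ holds at time $t$ if $\pi\in L(x(t))$. The Boolean connectives have their usual meaning, and:

- $\varphi_1\,\mathcal U_I\,\varphi_2$ holds at $t$ if, for some $t'\in t+I$, $\varphi_2$ holds at $t'$ and $\varphi_1$ holds throughout $[t,t')$.
- $\varphi_1\,\mathcal R_I\,\varphi_2$ holds at $t$ if, for every $t'\in t+I$, $\varphi_2$ holds at $t'$ or $\varphi_1$ holds somewhere in $[t,t')$.

We write $x\models(\varphi,L)$ if $\varphi$ holds at time $0$. Taking $I=[0,\infty)$ throughout gives the logic of [1], with $\Diamond\varphi=\mathbf{true}\,\mathcal U\,\varphi$ and $\Box\varphi=\mathbf{false}\,\mathcal R\,\varphi$.

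### B. Proof of Proposition 2

We use two classical results.

- A set of infinite words defined in monadic second-order logic over $(\mathbb N,<)$ is effectively $\omega$-regular, and $\omega$-regular sets are effectively closed under Boolean operations and projection [13].
- Let $O,A$ be finite alphabets and $W\subset(OA)^\omega$ a given $\omega$-regular set. One can decide whether some strategy $O^+\to A$ keeps all plays in $W$, and if so compute a finite-state one [14].

Choose a rational $\tau_0>0$ such that $\tau$ and all finite endpoints in $\varphi$ are integer multiples of $\tau_0$. Divide time into the regions

$$E_{2j}=\{j\tau_0\},\qquad E_{2j+1}=(j\tau_0,(j+1)\tau_0).$$

We claim that, along a step signal, each subformula has a constant truth value on each region, and that this value is first-order definable from the sequence of region labels.

We argue by induction. The only case needing proof is $\varphi_1\,\mathcal U_I\,\varphi_2$, since $\mathcal R_I$ is its dual. Let $t\in E_i$. The witness $t'=t$ is available exactly when $0\in I$.

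Whether $E_j$ meets $t+(I\setminus\{0\})$ depends only on $j-i$ and the parity of $i$. For each parity, the admissible differences form a computable interval of integers. For a witness $t'>t$ in $E_j$, the interval $[t,t')$ meets exactly the regions $E_i,\dots,E_{j-1}$, together with $E_j$ when $j$ is odd. These conditions are first-order in $i$ and $j$, and they do not depend on the position of $t$ in $E_i$. This proves the claim.

Each state of an execution labels a fixed number of consecutive regions. Hence the state sequences whose step signals violate $\varphi$ form an effectively $\omega$-regular set.

Let $W$ consist of the words $o_0a_0o_1a_1\cdots$ that arise from no violating execution. It is the complement of a projection of an $\omega$-regular set, so it is effectively $\omega$-regular. A strategy realizes the specification exactly when all its plays lie in $W$. The second result now applies. ∎
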